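# Epi-Regularization in the Risk Quadrangle: Exact Limits for a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Grechuk, Malandii, Rockafellar and Uryasev smooth coherent risk quadrangles by subtracting a kernel, called a divergence root, in the dual representation. We determine how well one kernel, fixed in advance up to a scalar multiple, can serve all risk measures. The cost of a smoothing is its uniform error times its smoothness constant in $\mathcal L^p$. A kernel is judged by the worst ratio of its cost to that of the best smooth subregular approximation from below.

On an atomless probability space and for $2\le p<\infty$, the least ratio over regular coherent risk measures is exactly $p-1$. Among $\varphi$-divergences it is exactly $2(p-1)^2/p$, even if only law-invariant risk measures are considered. For $p=\infty$, both values are infinite. In contrast, for each $p\in[2,\infty]$ we construct a divergence root whose ratio over law-invariant risk measures is at most an absolute constant.

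## 1 Introduction

This paper determines how far the epi-regularization scheme of Grechuk, Malandii, Rockafellar and Uryasev [1] can be improved by a better choice of kernel. The arguments are self-contained apart from classical facts, which are stated where they are used.

**Background.** The risk quadrangle [2] links risk, deviation, regret and error. Its coherent risk measures have the form $\mathcal R(X)=\sup_{Q\in\mathcal Q}\mathbb E[QX]$ for a set $\mathcal Q$ of probability densities, and they are usually nonsmooth. Epi-regularization [3] replaces them by smooth surrogates.

In [1, Sections 3.3 and 5.2], a coherent regret is regularized by an axiomatically defined *divergence root* $\mathcal K$. Passing from regret to risk imposes $\mathbb E[Q]=1$ and gives

$$
\mathcal R^{\mathcal K}_\epsilon(X)=\sup_{Q\in\mathcal Q}\big\{\mathbb E[QX]-\epsilon^{-1}\mathcal K(Q)\big\},\qquad \epsilon>0. \tag{1}
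$$

The $\varphi$-divergences $\mathcal K(Q)=\mathbb E[\varphi(Q)]$ are special cases. We use *kernel* as a short name for divergence root.

**Motivation.** The scheme (1) pairs any kernel with any risk measure. We ask whether one kernel can be good for all of them, and whether anything is gained by going beyond $\varphi$-divergences.

***Practical aspects.*** Suppose that a surrogate has uniform error $\delta$ and smoothness constant $L$. For affine losses, the accelerated gradient method reaches accuracy $2\delta$ within a number of steps proportional to $\sqrt{L\delta}/\delta$; see [4, 5]. In (1), the product $L\delta$ does not depend on $\epsilon$, so it measures the quality of the kernel. We compare it with the least product attainable by a smoothing designed for $\mathcal R$. The worst quotient over $\mathcal R$ is the *ratio* of the kernel.

***Theoretical aspects.*** On an atomless probability space, with smoothness measured in $\mathcal L^p$ and $2\le p\le\infty$, the least possible ratios are as follows.

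| Risk measures | All divergence roots | $\varphi$-divergences |
|---|---|---|
| Regular coherent | $p-1$ | $2(p-1)^2/p$ |
| Law-invariant regular coherent | at most $256e^2$ | $2(p-1)^2/p$ |

The three exact entries are attained for finite $p$ and are infinite for $p=\infty$. Thus a bound independent of $p$ needs both law invariance and the generality of the divergence roots of [1]. We do not determine the best constant in the fourth entry.

Most earlier optimality results treat one function at a time. Samakhoana and Grimmer characterize the optimal Euclidean smoothings of sublinear functions [6], and show that LogSumExp nearly optimally smooths the maximum in the supremum norm [7]. Near-optimal regularizers adapted to a given set exist [8], by the martingale methods of Pisier [9], and can be computed [10]. Particular kernels have been analyzed for spectral risk measures [11] and for CVaR [12].

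The closest precursor of our constant bound is the root-logarithmic regularizer of Negrea et al. [13], which gives optimal quantile regret in online learning at all levels simultaneously. It is a $\varphi$-divergence, so by Theorem 9 it has no bounded ratio over all law-invariant risk measures when $p=\infty$. We know of no earlier lower bound on the ratio of an arbitrary kernel.

Three ingredients are borrowed. The upper bound $p-1$ follows from the inequality of Ball, Carlen and Lieb [14]. Products of independent signs are a classical obstruction to uniform convexity of $\mathcal L^1$, in the spirit of [9]. The random-sign test in Proposition 12 adapts the coin-flipping lower bounds of online learning; compare [7, 13].

**Outline.** Section 2 lists the kernels of interest. Section 3 gives the definitions and proves the entries of the table. Section 4 treats finitely many scenarios.

## 2 Examples of Kernels

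Let $2\le p\le\infty$ and $1/p+1/q=1$. Each kernel below is set equal to $+\infty$ unless $Q\ge0$.

**Example 1 (Moreau kernel, $p<\infty$).** Let $\mathcal K(Q)=\frac12\|Q-1\|_q^2$. Its ratio is $p-1$, and no divergence root does better (Theorem 8).

**Example 2 (Power kernel, $p<\infty$).** Let $\mathcal K(Q)=\mathbb E|Q-1|^q$. Its ratio is $2(p-1)^2/p$, and no $\varphi$-divergence does better (Theorem 9).

**Example 3 (Kullback–Leibler and Pearson kernels).** Let $\varphi(x)=x\ln x-x+1$ or $\varphi(x)=(x-1)^2$. For every $p>2$, both have infinite ratio, already over law-invariant risk measures (Theorem 9).

**Example 4 (Moment kernel).** Let $r_1<r_2<\cdots$ list the powers of two in $[2,p)$, together with $p$ itself when $p<\infty$. Then $\sum_j1/r_j\le1$. For $X\in\mathcal L^p$, put

$$
a_j(X)=\frac{\|X\|_{r_j}}{\sqrt{r_j}},\qquad N(X)=\sup_j a_j(X),\qquad
\mathcal E(X)=\min_{t\ge0}\Big\{t^2+\sum_j\big(a_j(X)-t\big)_+^2\Big\}.
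$$

The moment kernel is the shifted conjugate of $\mathcal E$:

$$
\mathcal K_p(Q)=\mathcal E^*(Q-1)=\sup_{X\in\mathcal L^p}\big\{\mathbb E[(Q-1)X]-\mathcal E(X)\big\}.
$$

Its ratio over law-invariant risk measures is at most $256e^2$ for every $p$ (Theorem 10).

## 3 Theoretical Framework

### 3.1 Definitions and Axioms

The probability space $(\Omega,\mathcal M,\mathbb P)$ is atomless, except in Section 4. Since $1\le q\le2$, the dual of $\mathcal L^q$ is $\mathcal L^p$. We take (1) as the definition of epi-regularization also for $p=\infty$.

The symbols $\xi,\xi_0,\xi_1,\dots$ denote independent signs, each equal to $\pm1$ with probability $1/2$. We write

$$
\mathcal B=\{W:\ |W|\le1,\ \mathbb E[W]=0\}.
$$

**Definition 1 (Envelope).** An *envelope* is a closed, bounded, convex set $\mathcal Q\subset\mathcal L^q$ of probability densities that contains $1$. Its coherent risk measure, deviation and radius are

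$$
\mathcal R(X)=\sup_{Q\in\mathcal Q}\mathbb E[QX],\qquad \mathcal D(X)=\mathcal R(X)-\mathbb E[X],\qquad \Delta=\sup_{Q\in\mathcal Q}\|Q-1\|_q .
$$

The risk measure is *regular* if $\mathcal D(X)>0$ for all nonconstant $X$. It is *law-invariant* if $\mathcal R(X)$ depends only on the law of $X$.

Regularity holds if $\mathcal Q\supseteq1+\eta\mathcal B$ for some $\eta>0$. Law invariance holds if membership in $\mathcal Q$ depends only on the law.

**Definition 2 (Divergence root, [1]).** A *divergence root* is a closed convex functional $\mathcal K:\mathcal L^q\to[0,\infty]$ that vanishes exactly at $1$ and whose domain has closure $\{Q\ge0\}$. It is a *$\varphi$-divergence* if $\mathcal K(Q)=\mathbb E[\varphi(Q)]$ for a closed convex function $\varphi$ on $\mathbb R$.

**Definition 3 (Smoothing).** Let $0<L,\delta<\infty$. A convex functional $\Phi:\mathcal L^p\to\mathbb R$ is an *$(L,\delta)$-smoothing* of $\mathcal R$ if, for all $X,H\in\mathcal L^p$,

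- (S1) $\ \Phi(X+H)+\Phi(X-H)-2\Phi(X)\le L\|H\|_p^2$;
- (S2) $\ \max\{\mathbb E[X],\,\mathcal R(X)-\delta\}\le\Phi(X)\le\mathcal R(X)$.

A functional satisfying (S1) is called *$L$-smooth*.

For continuous convex functionals, (S1) is the usual Lipschitz condition on the derivative. For regular $\mathcal R$, the smoothings are exactly the smooth subregular risk measures, in the sense of [1], that lie below $\mathcal R$ and within $\delta$ of it.

**Definition 4 (Cost and ratio).** The *optimal cost* $\kappa_p(\mathcal R)$ is the infimum of $L\delta$ over all smoothings of $\mathcal R$. The *cost* $\kappa_p(\mathcal R,\mathcal K)$ of a kernel is the infimum of $L\delta$ such that $\mathcal R_1^{\mathcal K}$ is an $(L,\delta)$-smoothing. Empty infima equal $\infty$. The *ratio* of $\mathcal K$ is

$$
\rho_p(\mathcal K)=\sup\Big\{\frac{\kappa_p(\mathcal R,\mathcal K)}{\kappa_p(\mathcal R)}:\ \mathcal R\text{ regular},\ \kappa_p(\mathcal R)<\infty\Big\}.
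$$

The same supremum restricted to law-invariant $\mathcal R$ is denoted by $\rho_p^{\rm law}(\mathcal K)$.

The denominator is positive by Proposition 6(a) below. Since $\mathcal R_\epsilon^{\mathcal K}(X)=\epsilon^{-1}\mathcal R_1^{\mathcal K}(\epsilon X)$, changing $\epsilon$ replaces $(L,\delta)$ by $(\epsilon L,\delta/\epsilon)$. Nothing is lost by taking $\epsilon=1$.

### 3.2 Dual Representation

This subsection does not use the absence of atoms. The dual counterpart of (S1) is the strong convexity inequality

$$
\tfrac12\big[J(Q+W)+J(Q-W)\big]\ge J(Q)+\frac{\|W\|_q^2}{2L}. \tag{2}
$$

We say that it holds *on* a convex set if it holds whenever both $Q\pm W$ belong to that set. The following duality is standard, and we include the proof to fix the constants.

**Proposition 5.**

(a) If $\Phi:\mathcal L^p\to\mathbb R$ is $L$-smooth, then $J=\Phi^*$ satisfies (2) on $\mathcal L^q$.

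(b) If a bounded function $J$ satisfies (2) on a bounded convex set $\mathcal C\subset\mathcal L^q$, then $\Phi(X)=\sup_{Q\in\mathcal C}\{\mathbb E[QX]-J(Q)\}$ is $L$-smooth.

(c) The functional $\mathcal R_1^{\mathcal K}$ is an $(L,\delta)$-smoothing if and only if $\mathcal K\le\delta$ on $\mathcal Q$ and $\mathcal K$ satisfies (2) on $\mathcal Q$.

*Proof.* For (a), test $\Phi^*(Q\pm W)$ at $X\pm H$. By (S1), the left side of (2) is at least

$$
\mathbb E[QX]-\Phi(X)+\mathbb E[WH]-\tfrac L2\|H\|_p^2 .
$$

Now take the supremum over $X$ and $H$.

For (b), write any two points of $\mathcal C$ as $Q\pm W$. Then

$$
\sum_\pm\big\{\mathbb E[(Q\pm W)(X\pm H)]-J(Q\pm W)\big\}
\le2\Phi(X)+2\mathbb E[WH]-\frac{\|W\|_q^2}{L}\le2\Phi(X)+L\|H\|_p^2 .
$$

For (c), note that $\mathbb E\le\mathcal R_1^{\mathcal K}\le\mathcal R$ always holds. By the Fenchel–Moreau theorem, the conjugate of $\mathcal R_1^{\mathcal K}$ equals $\mathcal K$ on $\mathcal Q$ and $+\infty$ elsewhere. Hence $\mathcal R_1^{\mathcal K}\ge\mathcal R-\delta$ is equivalent to $\mathcal K\le\delta$ on $\mathcal Q$. Parts (a) and (b) give the rest. ∎

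Part (c) is the source of all our lower bounds. If $\kappa_p(\mathcal R,\mathcal K)\le M\kappa_p(\mathcal R)<\infty$, then $\mathcal K$ is bounded on $\mathcal Q$, and for all $Q',\,Q\pm W\in\mathcal Q$,

$$
\tfrac12\big[\mathcal K(Q+W)+\mathcal K(Q-W)\big]-\mathcal K(Q)\ \ge\ \frac{\mathcal K(Q')\,\|W\|_q^2}{2M\kappa_p(\mathcal R)}. \tag{3}
$$

We also use the inequality of [14]: for $1<r\le2$,

$$
\|U+W\|_r^2+\|U-W\|_r^2\ge2\|U\|_r^2+2(r-1)\|W\|_r^2, \tag{4}
$$

and the reverse inequality holds for $2\le r<\infty$.

**Proposition 6.**

(a) For every envelope, $\kappa_p(\mathcal R)\ge\Delta^2/2$.

(b) Let $r\in[q,2]$ with $r>1$. If $\|Q-1\|_r\le t$ on $\mathcal Q$, then the kernel $\frac12\|Q-1\|_r^2$ has cost at most $t^2/(2(r-1))$.

*Proof.* For (a), take an $(L,\delta)$-smoothing $\Phi$ and let $\|X\|_p=1$. The convex function $f(t)=\Phi(tX)-t\mathbb E[X]$ is nonnegative and vanishes at $0$. By (S1), $f(t)\le Lt^2$, so $f'(0)=0$.

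Again by (S1), the continuous function $f(t)-Lt^2/2$ is midpoint concave. It is therefore concave, and hence nonpositive. Thus $t\mathcal D(X)\le\delta+Lt^2/2$ for all $t>0$, which gives $\mathcal D(X)^2\le2L\delta$. The supremum of $\mathcal D$ over the unit sphere is $\Delta$.

For (b), inequality (4) and $\|W\|_r\ge\|W\|_q$ give (2) with $L=1/(r-1)$. Apply Proposition 5(c) with $\delta=t^2/2$. ∎

The next statement tests a kernel against envelopes that are close to sums of line segments. Such envelopes are cheap to smooth, however irregular their directions may be.

**Proposition 7.** Suppose that $\rho_p(\mathcal K)\le M<\infty$, and write $k(V)=\mathcal K(1+V)$. Let $A_1,\dots,A_m$ be nonzero random variables with mean zero and $\sum_i\|A_i\|_\infty<1$. Put

$$
\mathcal Z=\Big\{\sum_i t_iA_i:\ |t_i|\le1\Big\},\qquad s=\sum_i\|A_i\|_q .
$$

Then $k$ is finite on $\mathcal Z$, and for all $U,\,V\pm W\in\mathcal Z$,

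$$
\tfrac12\big[k(V+W)+k(V-W)\big]-k(V)\ge\frac{k(U)\,\|W\|_q^2}{Ms^2}. \tag{5}
$$

*Proof.* For small $\eta>0$, the set $1+\mathcal Z+\eta\mathcal B$ is an envelope. Its risk measure $\mathcal R$ is regular, with deviation

$$
\mathcal D(X)=\sum_i|\mathbb E[A_iX]|+\eta\sup_{B\in\mathcal B}\mathbb E[BX].
$$

Smooth each term separately:

$$
\Phi(X)=\mathbb E[X]+\sum_i\sup_{|t|\le1}\Big\{t\,\mathbb E[A_iX]-\tfrac12\|A_i\|_q\,t^2\Big\}
+\eta\sup_{B\in\mathcal B}\Big\{\mathbb E[BX]-\tfrac12\|B\|_2^2\Big\}.
$$

The $i$th supremum is nonnegative and has error at most $\|A_i\|_q/2$. It is $\|A_i\|_q$-smooth by Proposition 5(b). Likewise, the last term is nonnegative, has error at most $\eta/2$, and is $\eta$-smooth.

Therefore $\kappa_p(\mathcal R)\le(s+\eta)^2/2$. Apply (3) and let $\eta\downarrow0$. ∎

### 3.3 Fundamental Theorems

The first theorem makes no assumption of symmetry, homogeneity, differentiability or law invariance on the kernel.

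**Theorem 8 (Kernel Theorem).** On an atomless probability space and for $2\le p\le\infty$, every divergence root satisfies

$$
\rho_p(\mathcal K)\ge p-1 .
$$

For $p<\infty$, equality holds for the Moreau kernel.

*Proof.* By Proposition 6(b) with $r=q$, the Moreau kernel has cost at most $(p-1)\Delta^2/2$. By Proposition 6(a), its ratio is at most $p-1$.

For the lower bound, suppose that $\rho_p(\mathcal K)\le M<\infty$. Fix $\sigma\in(0,1)$ and put

$$
\theta=1+\frac{\sigma^2}{M(1+\sigma)^2},\qquad \lambda=\|1+\sigma\xi\|_q\ge1. \tag{6}
$$

Fix also $n\ge1$, and choose $a>0$ with $2a(1+\sigma)^n<1$. Let $V_0$ be whichever of $\pm a\xi_0$ has the larger value of $k$. Then $0<k(V_0)<\infty$. Recursively, let $V_j$ be whichever of

$$
V_{j-1}(1\pm\sigma\xi_j)
$$

has the larger value of $k$. Each $V_j$ has mean zero. By independence, $\|V_j\|_q=a\lambda^j$.

Apply Proposition 7 with

$$
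A_1=U=V=V_{j-1},\qquad A_2=W=\sigma\xi_jV_{j-1}.
$$

Here $s=(1+\sigma)\|V_{j-1}\|_q$, so (5) gives $k(V_j)\ge\theta k(V_{j-1})$. Consequently,

$$
k(V_n)\ge\theta^nk(V_0). \tag{7}
$$

Next apply Proposition 7 with $A_1=U=V_n$, $A_2=W=V_0$ and $V=0$. Now $s\le2a\lambda^n$, and hence

$$
k(V_0)\ge\tfrac12\big[k(V_0)+k(-V_0)\big]\ge\frac{k(V_n)}{4M\lambda^{2n}}. \tag{8}
$$

Inequalities (7) and (8) imply $\theta^n\le4M\lambda^{2n}$. This no longer involves $a$ and holds for every $n$, so $\theta\le\lambda^2$.

As $\sigma\downarrow0$, we have $\lambda^2=1+(q-1)\sigma^2+O(\sigma^4)$. Therefore $1/M\le q-1$. For $p<\infty$, this says that $M\ge p-1$. For $p=\infty$, it is a contradiction. ∎

The test measures just used need not be law-invariant. For $\varphi$-divergences, law-invariant tests already force a ratio that is at least as large.

**Theorem 9 (Separable Kernel Theorem).** On an atomless probability space and for $2\le p\le\infty$, every $\varphi$-divergence $\mathcal K$ satisfies

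$$
\rho_p(\mathcal K)\ge\rho_p^{\rm law}(\mathcal K)\ge\frac{2}{q(q-1)}=\frac{2(p-1)^2}{p},
$$

where the last expressions are infinite for $p=\infty$. For $p<\infty$, equality holds throughout for the power kernel. If $p>2$ and $\varphi(1+t)=O(t^2)$ as $t\to0$, then $\rho_p^{\rm law}(\mathcal K)=\infty$.

*Proof.* Suppose that $\rho_p^{\rm law}(\mathcal K)\le M<\infty$. Define

$$
\psi(t)=\tfrac12\big[\varphi(1+t)+\varphi(1-t)\big].
$$

This function is even, convex and finite on $(-1,1)$, and it vanishes only at $0$. In particular, it is continuous and nondecreasing on $[0,1/2]$. We bound it from both sides near $0$.

*Step 1: if $b>1$ and $b(b-1)<2/M$, then $\psi(s)\le Cs^b$ on $[0,1/2]$ for some $C$.*

Let $\sigma\in(0,1)$, $0<s\le1/4$ and $t=(1+\sigma)s$. The envelope $1+t\mathcal B$ gives a regular law-invariant risk measure. Its optimal cost is at most $t^2/2$, by Proposition 6(b) with $r=2$. Apply (3) with

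$$
Q'=Q=1+s\xi_1,\qquad W=\sigma s\xi_2 .
$$

With $\theta$ as in (6), the result is

$$
\tfrac12\big[\psi((1+\sigma)s)+\psi((1-\sigma)s)\big]\ge\theta\psi(s). \tag{9}
$$

Since $\mathbb E(1+\sigma\xi)^b=1+\frac12b(b-1)\sigma^2+O(\sigma^4)$, we can fix $\sigma$ so small that $\mathbb E(1+\sigma\xi)^b\le\theta$. Choose $C>0$ such that $u(s)=\psi(s)-Cs^b$ is nonpositive on $[1/4,1/2]$. Then (9) also holds with $u$ in place of $\psi$.

If $u$ had a positive maximum on $[0,1/2]$, it would be attained at some $s\in(0,1/4)$. At that point (9) would contradict $\theta>1$. Hence $u\le0$.

*Step 2: if $r\in[q,2]$ and $r>1$, then $\psi(t)\ge ct^r$ on $[0,1/2]$ for some $c>0$.*

For $0<t\le1/2$, consider the envelope

$$
\mathcal Q=\{1+W:\ \mathbb E[W]=0,\ |W|\le\tfrac12,\ \|W\|_r\le t\}.
$$

Its risk measure is regular and law-invariant. By Proposition 6(b), its optimal cost is at most $t^2/(2(r-1))$.

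Choose an event $A$ independent of $\xi$ with $\mathbb P(A)=(2t)^r$. Then $Q'=1+\frac12\xi\mathbf 1_A$ belongs to $\mathcal Q$, and $\mathcal K(Q')=(2t)^r\psi(1/2)$. Inequality (3) with $Q=1$ and $W=t\xi$ gives

$$
\psi(t)\ge\frac{r-1}{M}\,(2t)^r\,\psi(1/2).
$$

*Step 3: the lower bounds.*

If $r(r-1)<2/M$, Step 1 applies to some $b>r$ and contradicts Step 2 as $t\downarrow0$. Thus $2/M\le r(r-1)$ for every admissible $r$. Taking $r=q$, or letting $r\downarrow1$ when $q=1$, proves the stated inequality.

If $p>2$, Step 2 applies with some $r<2$. This excludes $\varphi(1+t)=O(t^2)$.

*Step 4: the power kernel.*

Let $p<\infty$ and $\mathcal K(Q)=\mathbb E|Q-1|^q$. For any envelope, $\mathcal K\le\Delta^q$ on $\mathcal Q$. Suppose that $Q\pm W\in\mathcal Q$, and put $U_s=Q-1+sW$ for $|s|\le1$. Taylor's formula and Tonelli's theorem give

$$
\tfrac12\big[\mathcal K(Q+W)+\mathcal K(Q-W)\big]-\mathcal K(Q)
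=\frac{q(q-1)}2\int_{-1}^1(1-|s|)\,\mathbb E\big[W^2|U_s|^{q-2}\big]\,ds,
$$

where the integrand is zero on $\{W=0\}$. By Hölder's inequality,

$$
\|W\|_q^2\le\mathbb E\big[W^2|U_s|^{q-2}\big]\,\|U_s\|_q^{2-q},\qquad \|U_s\|_q\le\Delta .
$$

Hence (2) holds on $\mathcal Q$ with $L=\Delta^{2-q}/(q(q-1))$. The cost is at most $\Delta^2/(q(q-1))$, and Proposition 6(a) completes the proof. ∎

### 3.4 Law-Invariant Risk Measures and the Moment Kernel

Theorem 8 uses risk measures that need not be law-invariant, and Theorem 9 uses the separable form of the kernel. When neither is available, the growth in $p$ disappears.

**Theorem 10 (Moment Kernel Theorem).** On an atomless probability space and for $2\le p\le\infty$, the moment kernel is a divergence root, and

$$
\rho_p^{\rm law}(\mathcal K_p)\le256e^2 .
$$

The proof compares both costs with the norm $N$ of Example 4.

**Proposition 11.** The functional $\mathcal K_p$ is a divergence root. If $\mathcal D\le AN$ on $\mathcal L^p$ for a constant $A$, then $\kappa_p(\mathcal R,\mathcal K_p)\le2A^2$.

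*Proof.* Taking $t=N(X)$ gives $\mathcal E\le N^2$. Since $t^2+(a-t)_+^2\ge a^2/2$ for $a,t\ge0$, we also have $\mathcal E\ge N^2/2$. Therefore

$$
\tfrac14\|X\|_2^2\le\mathcal E(X)\le\tfrac12\|X\|_p^2,\qquad
\tfrac12\|W\|_q^2\le\mathcal E^*(W)\le\|W\|_2^2 .
$$

So $\mathcal K_p$ is closed and convex, vanishes exactly at $1$, and is finite on all nonnegative elements of $\mathcal L^2$. It is a divergence root.

We next show that $\mathcal E$ is $4$-smooth. Fix $X,H\in\mathcal L^p$, and write

$$
h=\|H\|_p,\qquad a_j=a_j(X),\qquad a_j^\pm=a_j(X\pm H).
$$

For $X=0$, condition (S1) follows from $\mathcal E(\pm H)\le h^2/2$. Otherwise, the minimizer $t$ in the definition of $\mathcal E(X)$ is positive and satisfies $t=\sum_j(a_j-t)_+$. It follows that

$$
\sum_j\frac{(a_j-t)_+}{a_j}\le\sum_j\frac{(a_j-t)_+}{t}=1. \tag{10}
$$

The triangle inequality gives $|a_j^\pm-a_j|\le h/\sqrt{r_j}$. The reverse form of (4) gives $(a_j^+)^2+(a_j^-)^2\le2a_j^2+2h^2$, and hence

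$$
a_j^++a_j^--2a_j\le h^2/a_j .
$$

The function $f(y)=(y-t)_+^2$ satisfies $f(y)\le f(x)+f'(x)(y-x)+(y-x)^2$. Using the same $t$ to bound $\mathcal E(X\pm H)$ from above, we obtain

$$
\mathcal E(X+H)+\mathcal E(X-H)-2\mathcal E(X)
\le2h^2\sum_j\frac{(a_j-t)_+}{a_j}+2h^2\sum_j\frac1{r_j}\le4h^2 .
$$

By Proposition 5(a), $\mathcal K_p$ satisfies (2) on every envelope with $L=4$. Finally, for $Q\in\mathcal Q$,

$$
\mathcal K_p(Q)\le\sup_X\{\mathcal D(X)-\mathcal E(X)\}\le\sup_{y\ge0}\{Ay-y^2/2\}=A^2/2 .
$$

Apply Proposition 5(c). ∎

**Proposition 12.** If $\mathcal R$ is law-invariant and has an $(L,\delta)$-smoothing, then

$$
\mathcal D(X)\le8e\sqrt{2L\delta}\;N(X)\qquad\text{for all }X\in\mathcal L^p .
$$

*Proof.* Let $\Phi$ be the smoothing and put $\gamma=\sqrt{2L\delta}$. Write $X^\uparrow$ for the quantile function of $X$. The Hardy–Littlewood inequality states that

$$
\mathbb E[QX]\le\int_0^1Q^\uparrow X^\uparrow .
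$$

On an atomless space, equality holds after replacing $X$ by a suitable variable with the same law; see [15].

Fix $Q\in\mathcal Q$, and let $w=Q^\uparrow-Q^\uparrow(1/2)$. For a symmetric random variable $Z$, the functions $w$ and $Z^\uparrow$ never have opposite signs, apart from a null set. Define

$$
\Lambda(Z)=\int_0^1wZ^\uparrow=\int_0^1|w|\,|Z^\uparrow|\in[0,\infty].
$$

Law invariance gives $\Lambda(Z)\le\mathcal R(Z)$ for symmetric $Z\in\mathcal L^p$.

*Step 1: testing with independent signs.*

Take $Y\in\mathcal L^p$ independent of $\xi_1,\dots,\xi_n$, and put $S_n=n^{-1/2}\sum_i\xi_i$. For $t>0$, let $H_i=tY\xi_i/\sqrt n$.

By (S1), at any point one of the two steps $\pm H_i$ increases $\Phi$ by at most $\frac L2\|H_i\|_p^2$. Starting at $0$, we can therefore choose deterministic signs $s_i$ such that

$$
\Phi\Big(\sum_i s_iH_i\Big)\le\tfrac L2t^2\|Y\|_p^2 .
$$

Whatever the signs are, this sum has the law of $tYS_n$. Thus $t\mathcal R(YS_n)\le\delta+\frac L2t^2\|Y\|_p^2$. Optimizing over $t$ gives $\Lambda(YS_n)\le\gamma\|Y\|_p$.

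Let $G$ be a standard Gaussian variable independent of $Y$. By the central limit theorem, the quantile functions of $YS_n$ converge almost everywhere to that of $YG$. The case $n=1$, $Y=1$, and then Fatou's lemma, yield

$$
\int_0^1|w|\le\gamma,\qquad \Lambda(YG)\le\gamma\|Y\|_p. \tag{11}
$$

*Step 2: comparison of tails.*

Let $Z$ be symmetric, with $\|Z\|_r\le\sqrt r$ for every finite $r\in[2,p]$. For these $r$,

$$
\mathbb P(|Z|>e\sqrt r)\le e^{-r}\le\mathbb P(|G|>\sqrt r). \tag{12}
$$

The first inequality is Markov's. The second follows from the standard bound

$$
\mathbb P(|G|>x)\ge\sqrt{2/\pi}\,\frac{x}{1+x^2}\,e^{-x^2/2}.
$$

Indeed, $\sqrt{2/\pi}\,x(1+x^2)^{-1}e^{x^2/2}$ is increasing and equals $2e/(3\sqrt\pi)>1$ at $x=\sqrt2$.

If $p=\infty$, put $Y=e$. If $p<\infty$, define the law of a variable $Y\ge e$ by

$$
\mathbb P(Y>y)=e^p\,\mathbb P(|Z|>\sqrt p\,y),\qquad y\ge e,
$$

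placing the remaining mass at $e$. This is possible by (12). Moreover,

$$
\mathbb E[Y^p]\le e^p+e^pp^{-p/2}\,\mathbb E|Z|^p\le2e^p .
$$

In both cases, $\|Y\|_p\le e\sqrt2$.

We claim that $\mathbb P(|Z|>x)\le\mathbb P(Y|G|>x)$ for all $x\ge e\sqrt2$. For $x\le e\sqrt p$, this follows from (12) and $Y\ge e$. For $x>e\sqrt p$,

$$
\mathbb P(Y|G|>x)\ge\mathbb P(|G|>\sqrt p)\,\mathbb P(Y>x/\sqrt p)\ge\mathbb P(|Z|>x).
$$

By symmetry, $|Z^\uparrow|\le e\sqrt2+|(YG)^\uparrow|$ almost everywhere. Now (11) gives

$$
\Lambda(Z)\le2\sqrt2\,e\gamma. \tag{13}
$$

*Step 3: symmetrization.*

Suppose that $N(X)\le1$. For every finite $r\in[2,p]$, some exponent $r_j$ lies in $[r,2r]$. Hence $\|X\|_r\le\sqrt{2r}$.

On a product space, let $X'$ be a copy of $X$ independent of $(Q,X)$. Then $Z=(X-X')/(2\sqrt2)$ satisfies the assumptions of Step 2. By the Hardy–Littlewood inequality and (13),

$$
\mathbb E[(Q-1)X]=\mathbb E[Q(X-X')]\le2\sqrt2\,\Lambda(Z)\le8e\gamma .
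$$

Take the supremum over $Q$ and use positive homogeneity. ∎

*Proof of Theorem 10.* Proposition 12 gives $\mathcal D\le AN$ with $A=8e\sqrt{2\kappa_p(\mathcal R)}$. Proposition 11 then gives $\kappa_p(\mathcal R,\mathcal K_p)\le256e^2\kappa_p(\mathcal R)$. ∎

**Remark 1 (Entropy can fail on a single risk measure).** Let $p=\infty$, $w_j=2\cdot3^{-j}$ and $\beta_j=\exp(-4^j)$. Consider

$$
\mathcal R(X)=\sum_{j\ge1}w_j\,\mathrm{CVaR}_{1-\beta_j}(X).
$$

Hölder's inequality gives $\mathrm{CVaR}_{1-\beta_j}(X)\le e\|X\|_{4^j}\le e2^jN(X)$. Thus $\mathcal D\le(4e+\sqrt2)N$, and the moment kernel has finite cost.

For disjoint events $A_j$ of probability $\beta_j$, the envelope contains $Q=\sum_jw_j\mathbf 1_{A_j}/\beta_j$. This density has

$$
\mathbb E[Q\ln Q]=\sum_jw_j(4^j+\ln w_j)=\infty .
$$

The Kullback–Leibler regularization therefore has infinite uniform error for every $\epsilon$.

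**Remark 2 (Other competitors).** Condition (S2) keeps smoothings within the axioms of the quadrangle. Suppose that we require only that $\Phi-\mathcal R$ have oscillation at most $\delta$. The optimal cost can only decrease, so the lower bounds on ratios persist.

Applying (S1) at $0$ gives $\mathcal D(X)+\mathcal D(-X)\le2\sqrt{2L\delta}\,\|X\|_p$. Hence the optimal cost is still at least $\Delta^2/8$, and the upper bounds in Theorems 8 and 9 increase by at most a factor of four. Theorem 10 is unchanged, because Step 1 of Proposition 12 applies to $\Phi-\Phi(0)$.

## 4 Stochastic Optimization with Finitely Many Scenarios

Computations use finite probability spaces, where the infinite value in Theorem 8 becomes a logarithm.

**Theorem 13 (Scenario Theorem).** Let $\Omega$ consist of $n=2^{m+1}$ equally likely points, where $m\ge1$, and let $p=\infty$. Then

$$
\frac{\log_2n-1}{9}\le\inf_{\mathcal K}\rho_\infty(\mathcal K)\le2e\ln n,
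$$

where the infimum runs over all divergence roots.

*Proof.* The space carries independent signs $\xi_0,\dots,\xi_m$. Suppose that $\rho_\infty(\mathcal K)\le M<\infty$. Choose $a>0$ with $2^{m+1}a<1$, and let $V_0=a\xi_0$.

For $0\le j<m$, put $W_j=V_j\xi_{j+1}$, and let $V_{j+1}$ be whichever of $V_j\pm W_j$ has the larger value of $k$. All these variables have mean zero and $\mathcal L^1$ norm $a$.

Apply Proposition 7 with the three generators $V_j,W_j,V_m$, so that $s=3a$, and with $U=V_m$. It gives

$$
k(V_{j+1})-k(V_j)\ge\frac{k(V_m)}{9M}.
$$

Summing over $j$ and using $0<k(V_m)<\infty$ proves that $M\ge m/9$.

For the upper bound, choose $r\in(1,2]$ with $r/(r-1)=2\ln n$. Then $\|W\|_r\le n^{1-1/r}\|W\|_1=\sqrt e\,\|W\|_1$. By Proposition 6, the kernel $\frac12\|Q-1\|_r^2$ has ratio at most $e/(r-1)\le2e\ln n$. ∎

**Remark 3 (Scope).** The lower bounds concern a kernel chosen before the risk measure, with only $\epsilon$ tuned afterwards. They limit the guarantees obtained by such smoothing. They are not oracle lower bounds for arbitrary optimization methods.
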